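\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\hatcalT}{\hat{\mathcal{T}}}
\newcommand{\frakT}{\mathfrak{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\halpha}{\hat{\alpha}}
\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\Passive}{\mathrm{passive}}
\newcommand{\Active}{\mathrm{active}}
\newcommand{\alathe}{\textsc{Active-LATHE}}

\begin{document}

\title{A Change-of-Measure Proof of the Active-LATHE Error Exponent Bound for Homogeneous Ising Trees}
\author{Claude}
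\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \alathe{} algorithm of Zhang, Tandon, and Tan (2021) learns a homogeneous Ising tree by first computing a Chow--Liu tree and then resampling the nodes that fail a confidence test. Their main theorem states that its error exponent is at least $c_\rho$ times the passive one, where $\rho$ is the edge correlation and $c_\rho=1.4$ for $\rho\ge0.8$. The original proof is computer-aided. We give a short proof that can be checked by hand, for the same algorithm, the same constants $c_\rho$, and every $\rho\in(0,1)$. The key observation is that, for the purpose of bounding exponents, any tree that fits the data at least as well as the true tree may be treated as if it had generated the data. Only Chernoff's bound, Bernstein's inequality, and one exchange of edges are then needed. The condition on the number of nodes $p$ and the maximal degree $d$ is also relaxed from $p\ge82d$ to $p\ge72d$.
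\end{abstract}

\section{Introduction}
A tree-structured graphical model can be recovered from independent samples by computing a maximum weight spanning tree (MWST), as Chow and Liu showed \cite{CL68}. The probability of returning a wrong tree decays exponentially in the number of samples. The rate of decay, called the \emph{error exponent}, was characterized by Tan, Anandkumar, Tong, and Willsky \cite{TATW11}. It has a closed form for \emph{homogeneous} Ising trees, whose edges all carry one correlation $\rho$ \cite{TTZ20}.

An \emph{active} learner decides which nodes to observe in the light of earlier observations. Zhang, Tandon, and Tan \cite{ZTT21} discovered that this freedom raises the error exponent even on homogeneous trees, where no edge is weaker than another. Their algorithm, \alathe{}, is easy to describe but less easy to analyze. Its tests are run on a \emph{learned} tree, which is random and may be wrong, whereas the independence available to the analyst belongs to the \emph{true} tree. Moreover, each of the five main lemmas in \cite{ZTT21} relies on numerical plots, two of them on numerically solved convex programs, and several ranges of $\rho$ are left to analogous computations.

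\subsection{Main Contributions}
We prove the main theorem of \cite{ZTT21} at full strength, without invoking any of its lemmas. There are three simplifications.
\begin{enumerate}
\item A change of measure (Lemma~\ref{lem:change}) transfers estimates from the true tree to every tree of equal or greater likelihood. We never need the joint law of the statistics on wrongly learned edges. For instance, the accuracy of the algorithm's estimate of $\rho$ reduces to a binomial tail bound.
\item We count unconfident nodes only when the output is wrong. The error itself then supplies most of the required exponent, which leaves enough room for Bernstein's inequality and a crude covering argument.
\item One quadratic bound on a moment generating function, inequality~\eqref{eq:mgf}, handles two-hop errors, longer errors, and errors that pass the confidence test, for all $\rho$ at once.
\end{enumerate}
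Sanov's theorem, numerical optimization, and plots are not used.

\subsection{Why does the change of measure work?}
The likelihood of a homogeneous tree is an increasing function of its total empirical correlation. Hence a data set on which a tree $\calR$ outweighs the true tree is at least as probable under $\calR$ as under the truth. The number of trees does not grow with the sample size, so summing over $\calR$ costs nothing in the exponent.

As an illustration, let the true tree be $1-2-3-4$ and the learned tree $1-3-4-2$. The two mistakes are statistically dependent, and no test on three consecutive nodes examines the missing edge $\{1,2\}$. Now restore that edge in place of $\{1,3\}$. The resulting tree $1-2-4-3$ is still at least as heavy as the true tree. Seen from this tree, the data exhibit a single three-hop error, whose probability is easy to bound.

\subsection{Related Works}
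We know of no proof of the theorem other than that of Zhang, Tandon, and Tan \cite{ZTT21}. From it we retain the plan of localizing the estimate of $\rho$, discarding long errors and edge-disjoint pairs of errors, and counting edge-disjoint unconfident triples to show that at most a third of the nodes are resampled. The threshold $\gamma_-$ below is also theirs.

Our inverted paths are the crossover events of Tan, Anandkumar, Tong, and Willsky \cite{TATW11}, called $t$-hop errors in \cite{ZTT21}. Their exponents are known from \cite{TTZ20,ZTT21}. Tandon, Tan, and Zhu \cite{TTZ20} identified the MWST of the empirical correlations as the maximum likelihood tree. The independence of edge products is used by Bresler and Karzand \cite{BK20}, who combine it with Bernstein's inequality, and by Nikolakakis, Kalogerias, and Sarwate \cite{NKS21}. Our edge exchange is the symmetric exchange property of matroid bases \cite{Bru69}, versions of which appear in the analyses of the Chow--Liu algorithm in \cite{BK20,BGPV21}. Comparing likelihoods pointwise is a standard step in the study of maximum likelihood decoding. What we add is its application to the learned tree and to the trees one exchange away from it.

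\subsection{Paper Outline}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} recalls the algorithms and states the theorem. Section~\ref{sec:overview} deduces the theorem from four lemmas. After the closing remarks of Section~\ref{sec:concl}, these lemmas are proved in Section~\ref{sec:app}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
Let $\frakT^p$ be the set of trees on $[p]\triangleq\{1,\ldots,p\}$, where $p\ge3$. We identify a tree with its set of edges. A \emph{triple} of a tree is a path $i-j-k$ with two edges. Logarithms are natural, and the constants implied by $O(\cdot)$ depend only on $p$ and $\rho$.

\subsection{System Model}
Fix $\lambda>0$ and put
\[
\rho\triangleq\tanh\lambda,\qquad \theta\triangleq\frac{1-\rho}{2},\qquad s\triangleq\sqrt{1-\rho^2}=\frac1{\cosh\lambda}.
\]
The homogeneous Ising model with zero external field on $\calR\in\frakT^p$ is
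\begin{equation}\label{eq:model}
P_\calR(\bx)=\frac1Z\exp\bigg(\lambda\sum_{\{i,j\}\in\calR}x_ix_j\bigg),\qquad \bx\in\{+1,-1\}^p.
\end{equation}
The map $\bx\mapsto\big(x_1,(x_ix_j)_{\{i,j\}\in\calR}\big)$ is a bijection of $\{+1,-1\}^p$. It follows that $Z=2(2\cosh\lambda)^{p-1}$ for every tree. It also follows that under $P_\calR$ the \emph{edge products} $X_iX_j$, $\{i,j\}\in\calR$, are independent signs of mean $\rho$, each equal to $-1$ with probability $\theta$. For any two nodes $u$ and $v$, the variable $X_uX_v$ is the product of these signs along the path from $u$ to $v$.

The true tree is denoted by $\calT$ and its maximal degree by $d$. The following condition is implied by the assumption $p\ge82d$ of \cite{ZTT21}.
\begin{assumption}\label{as:deg}
The true tree satisfies $p\ge72d$. In particular $p\ge144$, since $d\ge2$.
\end{assumption}

\subsection{Problem Statement}
The learner knows neither $\calT$ nor $\rho$ and may observe $np$ scalar values. We generate an infinite i.i.d.\ sequence $\bX^{(1)},\bX^{(2)},\ldots$ in advance, and let the learner's $\ell^{\rm th}$ query reveal the requested coordinates of $\bX^{(\ell)}$. The law of this sequence under the tree $\calR$ is again written $P_\calR$. The empirical correlations and tree weights \emph{at time $m$} are
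\[
\hrho_{ij}(m)\triangleq\frac1m\sum_{\ell=1}^mX_i^{(\ell)}X_j^{(\ell)},\qquad w_m(\calR)\triangleq\sum_{e\in\calR}\hrho_e(m).
\]
They are defined whether or not the learner observes the coordinates involved. The \emph{error exponent} of an estimator $\hatcalT(n)$ is $\liminf_{n\to\infty}-\frac1n\log P_\calT\big(\hatcalT(n)\ne\calT\big)$.

\section{Structure Learning Algorithms and Main Result}\label{sec:alg}
\subsection{Passive Structure Learning Algorithm}
The simplified Chow--Liu tree $\hatcalT_{\rm SCL}(m)$ is a maximizer of $w_m$ over $\frakT^p$. The passive learner returns $\hatcalT_{\rm SCL}(n)$. The next result serves only to identify the benchmark.
\begin{proposition}[Tandon, Tan, and Zhu {\cite[Theorem~2]{TTZ20}}]\label{prop:passive}
For every $\calT\in\frakT^p$ and $0<\rho<1$, the error exponent $K_\Passive(\calT,\rho)$ of the passive learner equals
\begin{equation}\label{eq:K}
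K\triangleq-\log\big(1-\theta(1-s)\big).
\end{equation}
\end{proposition}

\subsection{Active Structure Learning Algorithm}
\alathe{} \cite[Algorithm~1]{ZTT21} uses the step function $\alpha$ of Table~\ref{tab}, whose set of seven values we denote by $\Psi$. It estimates $\rho$ by
\[
\hrho(m)\triangleq\frac{w_m\big(\hatcalT_{\rm SCL}(m)\big)}{p-1}.
\]
Ties between spanning trees may be broken arbitrarily.

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$r$&$r<0.02$&$[0.02,0.07)$&$[0.07,0.16)$&$[0.16,0.34)$&$[0.34,0.53)$&$[0.53,0.76)$&$r\ge0.76$\\\hline
$\alpha(r)$&1&0.995&0.985&0.95&0.9&0.85&0.8\\\hline\hline
$\rho$&$(0,0.03)$&$[0.03,0.1)$&$[0.1,0.2)$&$[0.2,0.4)$&$[0.4,0.6)$&$[0.6,0.8)$&$[0.8,1)$\\\hline
$c_\rho$&1&1.01&1.03&1.08&1.19&1.29&1.4\\\hline
\end{tabular}
\caption{The sampling fractions $\alpha(r)$ and the gains $c_\rho$ of \cite{ZTT21}.}
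\label{tab}
\end{table}

\subsubsection{Global learning phase}
Start with $a=0.8$. Collect full vectors until there are $\lfloor an\rfloor$ of them. If $\alpha(\hrho(\lfloor an\rfloor))$ exceeds $a$, replace $a$ by this value and repeat. Otherwise stop, and set
\[
\halpha\triangleq a,\qquad m\triangleq\lfloor\halpha n\rfloor,\qquad \calS\triangleq\hatcalT_{\rm SCL}(m),\qquad \hgamma\triangleq\frac{11+9\hrho(m)}{20}.
\]

\subsubsection{Local refinement phase}
A triple $i-j-k$ of $\calS$ is \emph{unconfident} if
\[
\hrho_{ik}(m)>\hgamma\,\hrho_{ij}(m)\qquad\text{or}\qquad\hrho_{ik}(m)>\hgamma\,\hrho_{jk}(m).
\]
The edges and nodes of such a triple are also called unconfident. Let $V$ be the set of unconfident nodes. We refer to the connected components of the graph on $[p]$ formed by the unconfident edges, singletons included, as \emph{blocks}. The remaining budget is spent on $V$, so that each of its nodes has
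\begin{equation}\label{eq:N}
N\triangleq\lfloor\halpha n\rfloor+\bigg\lfloor\frac{(1-\halpha)np}{|V|}\bigg\rfloor
\end{equation}
samples in total. If $V$ is empty, put $N\triangleq m$. The output $\hatcalT_\Active(n)$ is obtained from $\calS$ by replacing the edges within each block by an MWST of that block for the weights $\hrho_{ij}(N)$.\footnote{We run the tests at time $\lfloor\halpha n\rfloor$, as do the lemmas and proofs of \cite{ZTT21}. The pseudo-code there writes $\lfloor\halpha_in\rfloor$, where $\halpha_i\le\halpha$ is the last value returned by $\alpha$. Our proof covers that reading too, because Lemma~\ref{lem:table} applies to $\halpha_i$ just as it does to $\halpha$.} Its error exponent is denoted by $K_\Active(\calT,\rho)$.

\subsection{The Main Result}
\begin{theorem}\label{thm:main}
Let $0<\rho<1$, let $\calT$ satisfy Assumption~\ref{as:deg}, and let $c_\rho$ be as in Table~\ref{tab}. Then
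$P_\calT\big(\hatcalT_\Active(n)\ne\calT\big)=O(ne^{-c_\rho Kn})$. Consequently,
\[
K_\Active(\calT,\rho)\ge c_\rho\,K_\Passive(\calT,\rho).
\]
\end{theorem}
For $p\ge82d$, the last inequality is Theorem~1 of \cite{ZTT21}.

\section{Proof Overview}\label{sec:overview}
\subsection{Preliminaries}
We use the constants and the interval
\[
\kappa\triangleq\min\Big\{1+\rho,\frac74\Big\},\quad
\gamma_-\triangleq1-\frac{21}{20}\theta,\quad
\gamma_+\triangleq1-\frac34\theta,\quad
I\triangleq\Big\{r:|r-\rho|\le\frac{\rho(1-\rho)}6\Big\}.
\]
If $r\in I$, then $\frac53\theta\le1-r\le\frac73\theta$. Since $1-\hgamma=\frac9{20}(1-\hrho(m))$, this shows that
\begin{equation}\label{eq:gamma}
\hrho(m)\in I\quad\Longrightarrow\quad0<\gamma_-\le\hgamma\le\gamma_+<1.
\end{equation}
In the following definitions, and in Lemmas~\ref{lem:change} and~\ref{lem:tails}, the times $1\le m\le N$ are arbitrary fixed integers.

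\begin{definition}[Plausible tree]
A tree $\calR$ is \emph{plausible} at time $m$ if $w_m(\calR)\ge w_m(\calT)$.
\end{definition}
Both $\calT$ and $\hatcalT_{\rm SCL}(m)$ are always plausible at time $m$.

\begin{definition}[Inverted paths, deceptive triples, and weak triples]
Evaluate all empirical correlations at one given time. A path with ends $u,v$ and at least two edges is \emph{inverted} if $\hrho_{uv}\ge\hrho_e$ for one of its edges $e$. A triple $i-j-k$ is
\[
\text{\emph{deceptive} if }\ \gamma_+\hrho_{ik}\ge\min\{\hrho_{ij},\hrho_{jk}\},\qquad
\text{\emph{weak} if }\ \hrho_{ik}\ge\gamma_-\min\{\hrho_{ij},\hrho_{jk}\}.
\]
\end{definition}
Informally, a deceptive triple could be learned wrongly and still pass the test, while a weak triple could be learned correctly and still fail it.

\begin{definition}[Regular tree]
A tree is \emph{$(m,N)$-regular} if it contains none of the following:
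\begin{itemize}
\item[\rm(R1)] a path of three or more edges that is inverted at time $N$;
\item[\rm(R2)] two edge-disjoint triples that are both inverted at time $N$;
\item[\rm(R3)] a triple that is deceptive at time $m$;
\item[\rm(R4)] nine pairwise edge-disjoint triples, one inverted at time $N$ and the other eight weak at time~$m$.
\end{itemize}
\end{definition}

\subsection{Proof of Theorem~\ref{thm:main}}
The first lemma allows each plausible tree to be studied under its own law.
\begin{lemma}\label{lem:change}
For each $\calR\in\frakT^p$, let $\calA_\calR$ be an event determined by the first $m$ samples. Then
\[
P_\calT\big(\calA_\calR\text{ occurs for some }\calR\text{ plausible at time }m\big)\le\sum_{\calR\in\frakT^p}P_\calR(\calA_\calR).
\]
\end{lemma}

Under that law the edge products are independent, and standard tail bounds apply.
\begin{lemma}\label{lem:tails}
Let $p\ge144$. For every $\calR\in\frakT^p$ and $N\ge m$,
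\begin{align}
P_\calR\big(w_m(\calR)/(p-1)\notin I\big)&=O(e^{-7Km/4}),\label{eq:t1}\\
P_\calR\big(\calR\text{ is not }(m,N)\text{-regular}\big)&=O(e^{-\kappa Km}),\label{eq:t2}\\
P_\calR\big(\text{some path of }\calR\text{ is inverted at time }N\big)&=O(e^{-KN}).\label{eq:t3}
\end{align}
\end{lemma}

The next lemma says that both phases receive enough of the budget.
\begin{lemma}\label{lem:table}
If $r\in I$, then $\kappa\,\alpha(r)\ge c_\rho$ and $3-2\alpha(r)\ge c_\rho$.
\end{lemma}

The last lemma is deterministic.
\begin{lemma}\label{lem:det}
Consider a run of \alathe{}, with its values of $m$, $N$, and $V$. Suppose that $\hrho(m)\in I$, that every tree plausible at time $m$ is $(m,m)$-regular, and that $\calT$ is $(m,N)$-regular. If $\hatcalT_\Active(n)\ne\calT$, then some path of $\calT$ is inverted at time $N$, and $0<|V|\le24d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
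Write $m_a\triangleq\lfloor an\rfloor$ for $a\in\Psi$, and consider three events.
\begin{itemize}
\item[$E_1$:] $\hrho(m_a)\notin I$ for some $a\in\Psi$.
\item[$E_2$:] For some $a\in\Psi$ with $\kappa a\ge c_\rho$, either a tree plausible at time $m_a$ is not $(m_a,m_a)$-regular, or $\calT$ is not $(m_a,M)$-regular for some integer $M\in[m_a,pn]$.
\item[$E_3$:] Some path of $\calT$ is inverted at some time $M\ge c_\rho n-2$.
\end{itemize}
The tree $\hatcalT_{\rm SCL}(m_a)$ is plausible and $\frac74a\ge1.4\ge c_\rho$, so Lemma~\ref{lem:change} and \eqref{eq:t1} give $P_\calT(E_1)=O(e^{-c_\rho Kn})$. Lemma~\ref{lem:change}, \eqref{eq:t2}, and a union bound over $M$ give $P_\calT(E_2)=O(ne^{-c_\rho Kn})$. Summing \eqref{eq:t3} over $M$ gives $P_\calT(E_3)=O(e^{-c_\rho Kn})$.

Suppose that the output is wrong and that neither $E_1$ nor $E_2$ occurs. We have $\halpha=\alpha(\hrho(m_a))$ for some $a\in\Psi$. (This is true even if the global phase stops after one round, as $0.8$ is the least value of $\alpha$.) Hence $\kappa\halpha\ge c_\rho$ and $3-2\halpha\ge c_\rho$ by Lemma~\ref{lem:table}. Since $m\le N\le pn$, the hypotheses of Lemma~\ref{lem:det} hold. Thus a path of $\calT$ is inverted at time $N$, and $0<|V|\le24d\le p/3$. By \eqref{eq:N},
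\[
N\ge\halpha n+3(1-\halpha)n-2\ge c_\rho n-2,
\]
so $E_3$ occurs. The error event is therefore contained in $E_1\cup E_2\cup E_3$. This proves the first claim, and the second follows by Proposition~\ref{prop:passive}.
\end{proof}

\section{Concluding Remarks and Future Work}\label{sec:concl}
Every tail estimate in this proof concerns a fixed tree under its own law, at deterministic times. The randomness of the learned tree is absorbed by Lemma~\ref{lem:change}, and that of the sample sizes by union bounds. Lemma~\ref{lem:change} needs only a finite family of models ranked by likelihood, so it may simplify the analysis of other procedures that test and then refine a maximum likelihood estimate. We have not addressed how large the exponent of an arbitrary active learner can be, a question raised in \cite{ZTT21}.

\section{Appendices}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:change}}
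By \eqref{eq:model}, a given sequence of $m$ samples has probability $Z^{-m}\exp(\lambda m\,w_m(\calR))$ under $P_\calR$. If $\calR$ is plausible for that sequence, this is at least its probability under $P_\calT$. Hence $P_\calT(\calA_\calR\cap\{\calR\text{ is plausible}\})\le P_\calR(\calA_\calR)$, and we sum over $\calR$.\qed

\subsection{Proof of Lemma~\ref{lem:tails}}
All probabilities in this proof are taken under $P_\calR$.

\paragraph{A Chernoff bound.}
Let $Y$ be a sign of mean $\rho$. Let $W\in[0,2]$ be independent of $Y$, and suppose that $\bbE[W(2-W)]\ge q\theta$ for some $q\ge1$. Comparing power series shows that $\cosh(\lambda y)\le1+y^2(\cosh\lambda-1)$ for $|y|\le1$. Therefore
\begin{equation}\label{eq:mgf}
\bbE\big[e^{-\lambda YW}\big]=s\,\bbE\big[\cosh(\lambda(1-W))\big]\le1-(1-s)\,\bbE[W(2-W)]\le1-q\theta(1-s)\le e^{-qK},
\end{equation}
where the last step uses \eqref{eq:K} and Bernoulli's inequality $1-qx\le(1-x)^q$. By Markov's inequality, a sum of $M$ independent copies of $YW$ is nonpositive with probability at most $e^{-qKM}$. We apply this twice.

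\emph{Inverted paths.} Take a path of $t\ge2$ edges with ends $u,v$, and an edge $e$ on it. Let $Y$ be the edge product of $e$, and let $Y'$ be the product of the other $t-1$ edge products. Then $\frac12(\hrho_e-\hrho_{uv})$ is the empirical mean of $YW$, where $W=(1-Y')/2\in\{0,1\}$. Here $\bbE[W(2-W)]=(1-\rho^{t-1})/2$, which equals $\theta$ if $t=2$ and is at least $(1+\rho)\theta$ if $t\ge3$. Thus
\begin{equation}\label{eq:inv}
P_\calR(\text{the path is inverted at time }N)\le\begin{cases}2e^{-KN},&t=2,\\ te^{-\kappa KN},&t\ge3.\end{cases}
\end{equation}
Summing over paths proves \eqref{eq:t3}.

\emph{Deceptive triples.} For a triple $i-j-k$, let $Y=X_iX_j$ and $Y'=X_jX_k$. Then $\frac23(\hrho_{ij}-\gamma_+\hrho_{ik})$ is the empirical mean of $YW$, where $W=\frac23(1-\gamma_+Y')$. This $W$ equals $\frac\theta2$ with probability $1-\theta$ and $\frac43-\frac\theta2$ with probability $\theta$. Hence
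\[
\frac{\bbE[W(2-W)]}{\theta}=(1-\theta)\Big(1-\frac\theta4\Big)+\Big(\frac43-\frac\theta2\Big)\Big(\frac23+\frac\theta2\Big)=\frac{17}9-\frac{11}{12}\theta\ge\frac{15}8-\theta.
\]
The right side is the average of $1+\rho$ and $\frac74$, so it is at least $\kappa$. The same holds with $i$ and $k$ interchanged, and so
\begin{equation}\label{eq:dec}
P_\calR(\text{the triple is deceptive at time }m)\le2e^{-\kappa Km}.
\end{equation}

\paragraph{Bernstein's inequality.}
We use the following form \cite[Section~2.7]{BLM13}. If $|\xi|\le b$, $\bbE[\xi^2]\le\sigma^2$, and $\bar\xi$ is the mean of $M$ independent copies of $\xi$, then for $\delta>0$ each of the events $\bar\xi\ge\bbE[\xi]+\delta$ and $\bar\xi\le\bbE[\xi]-\delta$ has probability at most $e^{-MJ}$, where
\[
J=\frac{\delta^2}{2\sigma^2+2b\delta/3}.
\]
To compare $J$ with $K$, note that $s\ge s^2=2\theta(1+\rho)\ge\theta\rho^2$. Together with $-\log(1-x)\le x/(1-x)$, this yields
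\[
K\le\frac{\theta(1-s)}{1-\theta(1-s)}=\frac{\theta\rho^2}{1+s-\theta\rho^2}\le\theta\rho^2.
\]
Again there are two applications.

\emph{The average weight.} We have $w_m(\calR)/(p-1)=1-2\bar\xi$, where $\bar\xi$ is the mean of $(p-1)m$ independent Bernoulli$(\theta)$ variables. This number lies outside $I$ exactly when $|\bar\xi-\theta|>\rho\theta/6$. With $b=1$, $\sigma^2=\theta$, and $\delta=\rho\theta/6$, we get $J=\theta\rho^2/(72+4\rho)\ge K/76$. Since $(p-1)/76\ge143/76>7/4$, this proves \eqref{eq:t1}.

\emph{Weak triples.} For a triple $i-j-k$, with $Y$ and $Y'$ as before, $\gamma_-\hrho_{ij}-\hrho_{ik}$ is the empirical mean of $\xi=Y(\gamma_--Y')$. Since $0<1-\gamma_-\le4\theta$,
\[
|\xi|\le2,\qquad\bbE[\xi]=\rho(\gamma_--\rho)=\frac{19}{20}\rho\theta,\qquad\bbE[\xi^2]=(1-\gamma_-)^2+4\theta\gamma_-\le4\theta.
\]
Taking $\delta=\bbE[\xi]\le\theta$ gives $J\ge\frac{(19/20)^2}{8+4/3}\,\theta\rho^2\ge\frac3{32}K$. The same holds with $i$ and $k$ interchanged, and so
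\begin{equation}\label{eq:weak}
P_\calR(\text{the triple is weak at time }m)\le2e^{-3Km/32}.
\end{equation}

\paragraph{Regularity.}
Events concerning edge-disjoint paths of $\calR$ depend on disjoint sets of edge products. They are therefore independent, even when they refer to different times. By \eqref{eq:inv}--\eqref{eq:weak} and $N\ge m$, a given configuration of type (R1), (R2), (R3), or (R4) occurs with probability $O(e^{-qKm})$, where respectively
\[
q=\kappa,\qquad q=2,\qquad q=\kappa,\qquad q=1+8\cdot\frac3{32}=\frac74.
\]
Each of these is at least $\kappa$, and the number of configurations is bounded in terms of $p$. This proves~\eqref{eq:t2}.\qed

\subsection{Proof of Lemma~\ref{lem:table}}
We have $r\ge\rho(5+\rho)/6>0$. This lower bound increases with $\rho$, and at $\rho=0.03$, $0.1$, $0.2$, $0.4$, $0.6$, $0.8$ it is at least $0.025$, $0.085$, $0.17$, $0.36$, $0.56$, $0.77$. So in Table~\ref{tab} the column of $r$ is never to the left of the column of $\rho$. Since $\alpha$ is nonincreasing and $3-2\alpha\ge c_\rho$ within each column, the second inequality follows.

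For the first inequality, observe that $c_\rho\le1+\rho/2$ and $1/\alpha(r)\le1+r/3$. Both need checking only at the left endpoints of the columns. At $r=0,0.02,\ldots,0.76$, the values of $(3+r)\alpha(r)$ are $3$, $3.0049$, $3.02395$, $3.002$, $3.006$, $3.0005$, and $3.008$. Consequently,
\[
\frac{c_\rho}{\alpha(r)}\le\Big(1+\frac\rho2\Big)\Big(1+\frac\rho3+\frac{\rho(1-\rho)}{18}\Big)\le1+\rho-\frac{\rho(1-\rho)}6+\frac{\rho(1-\rho)}{12}\le1+\rho.
\]
Also $c_\rho/\alpha(r)\le1.4/0.8=7/4$. Hence $c_\rho/\alpha(r)\le\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:det}}
Correlations are evaluated at time $m$ unless stated otherwise, and \eqref{eq:gamma} is in force. We use a standard property of two spanning trees on the same nodes:
\begin{itemize}
\item[$(*)$] If an edge $g$ of an MWST is absent from another spanning tree, then the path joining the ends of $g$ in the other tree is inverted.
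\end{itemize}
Indeed, some edge of that path reconnects the MWST after $g$ is deleted, and that edge cannot be heavier than $g$.

\paragraph{Step 1: each missing true edge has both ends in one block.}
Let $e\in\calT\setminus\calS$. The path of $\calS$ between the ends of $e$ contains an edge $f$ that joins the two components of $\calT-e$. Then $f\notin\calT$, and both $\calT-e+f$ and $\calR\triangleq\calS-f+e$ are spanning trees. As $\calS$ has maximum weight,
\[
\hrho_e\le\hrho_f\qquad\text{and}\qquad w_m(\calR)-w_m(\calT)=w_m(\calS)-w_m(\calT-e+f)\ge0.
\]
So $\calR$ is plausible, and hence $(m,m)$-regular. The path of $\calR$ between the ends of $f$ contains $e$, so it is inverted, and by (R1) it is a triple. Label it $i-j-k$, with $e=\{i,j\}$ and $f=\{i,k\}$. Then $i-k-j$ is a triple of $\calS$.

By (R3), $\hrho_{ik}\ge\hrho_{ij}>\gamma_+\hrho_{ik}$. This forces $\hrho_{ik}>0$, and therefore $\hrho_{ij}>\hgamma\hrho_{ik}$. Thus $i-k-j$ is unconfident, and $i$ and $j$ lie in one block.

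\paragraph{Step 2: a wrong output yields an inverted path.}
Suppose that there are $B$ blocks. Each is a subtree of $\calS$, so exactly $B-1$ edges of $\calS$ join different blocks. At least $B-1$ edges of $\calT$ join different blocks, because $\calT$ is connected, and by Step~1 they all belong to $\calS$. Hence $\calS$ and $\calT$ have the same edges between blocks. Deleting these edges splits $\calT$ into $B$ components, which must be the blocks. In other words, $\calT$ induces a spanning tree on every block.

The output is wrong, so on some block the MWST at time $N$ differs from this spanning tree. In particular $V\ne\emptyset$, and by $(*)$ some path of $\calT$ is inverted at time $N$.

\paragraph{Step 3: a set of at most $24$ nodes contains an edge of every unconfident triple.}
First, every unconfident triple $x-y-z$ is weak. Indeed, say $\hrho_{xz}>\hgamma\hrho_{xy}$. Since $\calS$ is an MWST, $\hrho_{xy}\ge\hrho_{xz}$. This forces $\hrho_{xy}>0$, and therefore $\hrho_{xz}>\gamma_-\hrho_{xy}$.

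Next we choose a regular tree $\calR$ with an inverted triple $i-j-k$.
\begin{itemize}
\item If $\calS\ne\calT$, take $\calR$ and $i-j-k$ from Step~1, applied to any one missing edge. This tree is $(m,m)$-regular, and the triple is inverted at time $m$.
\item If $\calS=\calT$, take the $(m,N)$-regular tree $\calR=\calT$ and the path from Step~2. This path is inverted at time $N$, and it is a triple by (R1).
\end{itemize}
In both cases $\calR$ and $\calS$ can differ only in edges contained in $\{i,j,k\}$.

Among the unconfident triples with no edge contained in $\{i,j,k\}$, choose a maximal edge-disjoint family. Its members are weak triples of $\calR$ that are edge-disjoint from $i-j-k$, so by (R4) there are at most seven. Let $U$ consist of their nodes together with $i$, $j$, and $k$. Then $|U|\le24$, and by maximality every unconfident triple has an edge contained in $U$.

\paragraph{Step 4: every unconfident node has a true neighbor in $U$.}
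If a triple has an edge contained in $U$, then each of its three nodes is adjacent, within the triple, to a node of $U$. So by Step~3, each $v\in V$ lies on an edge $g=\{u,v\}$ of $\calS$ with $u\in U$. If $g\in\calT$, then $u$ is the required neighbor.

Otherwise $\calS\ne\calT$, and both $g$ and the edge $f=\{i,k\}$ of Step~1 belong to $\calS\setminus\calT$. The tree $\calT$ is plausible, hence $(m,m)$-regular. By $(*)$, (R1), and (R2), the paths of $\calT$ joining the ends of $f$ and of $g$ are triples with a common edge. The first of them contains $e=\{i,j\}$, so it is $i-j-k$. The second is therefore a triple of $\calT$ that contains $v$ and has an edge contained in $U$. Again $v$ has a neighbor in $U$ in the tree $\calT$.

Since the degrees in $\calT$ are at most $d$, we conclude that $|V|\le d\,|U|\le24d$.\qed

\end{document}
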